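\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jet}{\mathfrak{j}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Sharp Universal Singularity Bounds for Random Hypersurfaces of Degree at Least Three in Many Variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a form of degree $d\ge3$ in $n$ variables whose complex coefficients are independent and take no single value with probability larger than $\kappa$. We show that, as $n\to\infty$, the hypersurface $f=0$ is singular with probability at most $(1+o(1))(1-(1-\kappa^n)^n)$, uniformly in $d\ge3$ and in $\kappa<1$ bounded away from zero. This bound is asymptotically attained. The coefficients may have different distributions, depending on $n$ and $d$, and nothing is assumed about their values or moments. In particular, $1-\kappa=(\log n)/n$ is the sharp universal threshold for smoothness. The same results hold for the resultant of $n$ independent forms of degree $d-1$. For sign coefficients we obtain the bound $d^{-cn}$ once $n$ and $d$ exceed an absolute constant. The main new tool is a discrete analogue of Sard's theorem, which takes the place of the quadratic concentration inequality used for symmetric matrices.

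\textit{Key terms:} Biggest jump, concentration inequality, discriminant, polynomial method, random hypersurface, random symmetric tensor, resultant, universality.
\end{abstract}

\section{Introduction and main results}

Let $F_1,\dots,F_n$ be random forms of degree $d-1$ in $x=(x_1,\dots,x_n)$, with complex coefficients. We call $(F_1,\dots,F_n)$ a \emph{Ginibre system} if all these coefficients are independent. We call it a \emph{Wigner system} if $F_a=\partial_af$, where
\[
f(x)=\sum_{|\alpha|=d}\xi_\alpha x^\alpha
\]
and the $\xi_\alpha$ are independent. In that case ``the coefficients'' means the $\xi_\alpha$. A system is \emph{singular} if it has a common zero in $\C^n\setminus\{0\}$. For $d=2$ this is the singularity of a Ginibre or Wigner matrix. In general, a Ginibre system is singular when its resultant vanishes, and a Wigner system is singular when the discriminant of $f$ vanishes, that is, when the projective hypersurface $f=0$ is not smooth.

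Our only assumption on the distributions concerns their biggest jump. Every coefficient $\xi$ satisfies
\begin{equation}\label{jump}
\sup_{z\in\C}\PP\{\xi=z\}\le\kappa<1,\qquad\text{and we write } p=1-\kappa .
\end{equation}

For matrices of independent Bernoulli variables, Koml\'os \cite{Kom} showed that the singularity probability tends to zero. For signs, an exponential bound is due to Kahn, Koml\'os and Szemer\'edi \cite{KKS}, the exact rate to Tikhomirov \cite{Tik}, and the asymptotics to Hu, Song and Wu \cite{HSW}. In the symmetric case, convergence to zero, an exponential bound and the exact rate were obtained in \cite{CTV}, \cite{CJMS} and \cite{OAI}, respectively.

Building on Bruneau and Germinet \cite{BG}, Manrique, P\'erez-Abreu and Roy \cite{MPR} stressed that non-singularity is governed by the biggest jump alone. Under \eqref{jump} they gave the rates $n^{-1/2}$ and $n^{-1/4+\eps}$ for real Ginibre and Wigner matrices, and they asked what happens when $\kappa\to1$. For fixed $\kappa$ the rates are now known to be exponential. See \cite[Theorem 1.4]{BVW} for the Ginibre case, and the following result for the Wigner case.

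\begin{proposition}[Liang, Yu and Yu \cite{LYY}]
A real $n\times n$ Wigner matrix satisfying \eqref{jump} is singular with probability at most $2e^{-c_\kappa n}$, where $c_\kappa>0$ depends only on $\kappa$.
\end{proposition}

In higher degree, the closest results concern random signs in a fixed number of variables. Kozma and Zeitouni \cite{KZ} showed that overdetermined systems of large degree rarely have a common zero. The following statement settles a conjecture of Browning and Sawin \cite{BS}.

\begin{proposition}[Ono and Swaminathan \cite{OS}]\label{OSprop}
For fixed $n\ge2$, a form of degree $d$ with independent uniform $\pm1$ coefficients is singular with probability $O_n(d^{-1/2})$.
\end{proposition}

This paper shows that the principle of \cite{MPR} holds in every degree $d\ge3$, and finds the optimal bound as $n\to\infty$. The main difficulty is in the Wigner case. A symmetric determinant is quadratic in its last row, which is the starting point of \cite{CTV,MPR}. The discriminant has degree $n(d-1)^{n-1}$ and admits no such reduction. Moreover, \eqref{jump} gives no control on the size or the arithmetic of the coefficients, so we cannot use nets or reduction modulo small primes.

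\paragraph{1.1 Main results}

Both theorems apply to every Ginibre system and every Wigner system satisfying \eqref{jump}.

\begin{theorem}[Universal bound]\label{main}
For every $\kappa_0>0$ there is $n_0$ such that the following hold whenever $n\ge n_0$, $d\ge3$ and $\kappa_0\le\kappa<1$.

a) We have
\[
\PP\{\text{the system is singular}\}\le(1+n^{-2/5})\bigl(1-(1-\kappa^n)^n\bigr).
\]

b) If $p>0.95(\log n)/n$, then a common zero with at least two non-zero coordinates exists with probability at most $\sqrt n\,\kappa^n$.
\end{theorem}

\begin{remark}\label{sharp}
The $i$th coordinate vector is a common zero exactly when the coefficient of $x_i^{d-1}$ vanishes in each $F_a$. For $d\ge3$ these $n$ events involve disjoint sets of $n$ coefficients. Their union therefore has probability at most $1-(1-\kappa^n)^n$, with equality if every coefficient is zero with probability $\kappa$. So part a) is sharp up to the factor $1+n^{-2/5}$.
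\end{remark}

Since $\kappa$ may depend on $n$, the theorem and the remark also describe the regime $\kappa\to1$.

\begin{corollary}
Let $n\to\infty$ and $d=d(n)\ge3$. If $pn-\log n\to\infty$, the system is non-singular with probability tending to one. If $pn-\log n\to t\in\mathbb R$ and every coefficient is zero with probability exactly $1-p$, this probability tends to $\exp(-e^{-t})$.
\end{corollary}

Theorem \ref{main} rests on the fact that zeros with many non-zero coordinates are much rarer than sparse ones.

\begin{theorem}[Sparsity of the zeros]\label{sparse}
There are absolute constants $c,K>0$ with the following property. If $n\ge K$, $d\ge3$, $pn\ge1$, $2\le k\le n$ and $pdk\ge K$, then
\[
\PP\{\text{some common zero has at least $k$ non-zero coordinates}\}\le(pdk)^{-cn}.
\]
\end{theorem}

\begin{remark}
a) For signs, no coordinate vector is a zero. Taking $k=2$ gives a singularity probability of at most $d^{-cn}$ for all sufficiently large $n$ and $d$. This improves Proposition \ref{OSprop} when $n$ is large, but says nothing for small $n$.

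b) Our theorems do not cover $d=2$. For matrices, proportional rows can be more likely than zero rows.

c) Singular points with arithmetic structure are handled by the exchange argument of \cite{KKS}. We use a gain proportional to the rank, as in Hunter, Kwan, Sauermann and Sawhney \cite{HKSS}, and a comparison with a bipartite model, as in \cite{CJMS,LYY}.

d) The remaining singular points are handled by Theorem \ref{sard} below. Its proof lifts tangencies to a jet space, as Ellenberg, Solymosi and Zahl \cite{ESZ} did for plane curves. It adapts the handicap method of Tidor, Yu and Zhao \cite{TYZ} to non-transversal intersections. It then lowers degrees with a vanishing theorem, an idea going back to Esnault and Viehweg \cite{EV}.
\end{remark}

The letters $c,C$ denote positive absolute constants. The \emph{torus} is the set of points with no zero coordinate.

\section{Preliminaries on concentration inequalities}

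\paragraph{2.1 Linear inequalities}

We first reduce to coefficients with finitely many values, in the spirit of the Bernoulli decomposition used in \cite{BG}. The events in our theorems are constructible, hence Borel, so bounds for them can be averaged over mixtures.

\begin{lemma}\label{lists}
Let $q>1/p$ be an integer. A law satisfying \eqref{jump} is a mixture of uniform laws on lists $a_1,\dots,a_q$, with repetitions allowed, which have $a_1\ne a_q$ and biggest jump at most $\kappa+1/q$.
\end{lemma}

\begin{proof}
Identify $\C$ with $\mathbb R$ as Borel spaces, and write the variable as its quantile function evaluated at a uniform point of $(0,1)$. Each value is taken on an interval of length at most $\kappa<1-1/q$. Condition on the uniform point modulo $1/q$.
\end{proof}

Call a coefficient $\xi$ \emph{reduced} if it is uniform on such a list with $q=\lceil2/p\rceil$, and put $b=a_1-a_q\ne0$. Its \emph{lazy version of rate $s$} is $b(\Pi-\Pi')$, where $\Pi,\Pi'$ are independent Poisson variables of mean $s/2$.

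Let $\xi_\alpha$ be finitely many independent reduced coefficients, and let $w_\alpha$ be vectors in a complex vector space. The possible values of the $\xi_\alpha w_\alpha$ generate a free abelian group of finite rank. Let $\mathbb T$ be its group of homomorphisms to $\mathbb R/\mathbb Z$, with Haar probability measure. Put
\[
\varphi_\alpha(\theta)=\EE e^{2\pi i\theta(\xi_\alpha w_\alpha)},\qquad
\psi_\alpha(\theta)=1-\cos2\pi\theta(b_\alpha w_\alpha),\qquad\psi=\sum_\alpha\psi_\alpha .
\]
Then $P_s=\int_{\mathbb T}e^{-s\psi}$ is the probability that the lazy version of $\sum\xi_\alpha w_\alpha$ vanishes. It is non-increasing in $s$.

Expand $1-|\varphi_\alpha|^2$ as an average over pairs of entries of the list, and keep the pairs whose first entry is $a_1$ or $a_q$. Since $1-\cos(A+B)\le2(1-\cos A)+2(1-\cos B)$, we get $1-|\varphi_\alpha|^2\ge\psi_\alpha/(2q)$. As $q\le3/p$, Fourier inversion gives
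\begin{equation}\label{fourier}
\sup_y\PP\Bigl\{\sum_\alpha\xi_\alpha w_\alpha=y\Bigr\}\le\int_{\mathbb T}\prod_\alpha|\varphi_\alpha|\le\int_{\mathbb T}\prod_\alpha\frac{1+|\varphi_\alpha|}2\le P_{s_0},\qquad s_0=\frac p{24}.
\end{equation}

The next lemma is a variant of \cite[Proposition 2.1]{HKSS}.

\begin{lemma}[Relative concentration]\label{relative}
Suppose that the family $(w_\alpha)$ contains $L$ disjoint subfamilies, each consisting of $k$ linearly independent vectors. If $\nu\ge1$ is an integer and $sL\ge\nu^2$, then
\[
P_s\le(2/\nu)^kP_{s/(2\nu^2)}.
\]
\end{lemma}

\begin{proof}
Let $\psi^{(j)}$ be the sum of the $\psi_\alpha$ over the $j$th subfamily. The inequality between arithmetic and geometric means gives
\[
e^{-s\psi}\le\frac1L\sum_je^{-sL\psi^{(j)}/2}e^{-s\psi/2}.
\]
Fix $j$. Evaluation at the $k$ vectors $b_\alpha w_\alpha$ of that subfamily is a surjective homomorphism $\phi:\mathbb T\to(\mathbb R/\mathbb Z)^k$. We have $e^{-sL\psi^{(j)}/2}\le W\circ\phi$, where $W(t)=\prod_i\exp(-4\nu^2\|t_i\|^2)$ and $\|\cdot\|$ is the distance to $\mathbb Z$.

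Let $\Phi_s(t)$ be the average of $e^{-s\psi}$ over $\phi^{-1}(t)$, and let $\theta_0$ minimize $\psi$ on this fibre. Translation by $(\nu-1)\theta_0$ maps the fibre onto $\phi^{-1}(\nu t)$. It multiplies $\psi$ by at most $\nu^2$, because $\sqrt\psi$ is subadditive. Hence $\Phi_{s/2}(t)\le\Phi_{s'}(\nu t)$, where $s'=s/(2\nu^2)$.

For each $t'$, the average of $W$ over the $\nu^k$ solutions of $\nu t=t'$ is at most $(2/\nu)^k$. Therefore $\int W(t)\Phi_{s'}(\nu t)\,dt\le(2/\nu)^kP_{s'}$.
\end{proof}

Let $\varrho(T)$ be the supremum of the biggest jump of a sum of $T$ independent, finitely supported variables satisfying \eqref{jump}. It is non-increasing in $T$.

\begin{lemma}\label{sums}
a) $\varrho(T)\le C/\sqrt{pT}$.

b) If $p\le1/2$, then $\varrho(T)\le(1+e^{-2pT})/2$.

c) $\varrho(3)\le\kappa(1-\kappa p/10)$.
\end{lemma}

\begin{proof}
Part a) is the Kolmogorov--Rogozin inequality \cite{Rog}, applied after a generic real projection.

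For b), take independent variables with biggest jumps at most $a$ and $b$, where $a,b\ge1/2$. By rearrangement, their sum has biggest jump at most $ab+(1-a)(1-b)=\frac12(1+(2a-1)(2b-1))$. Induction gives $\varrho(T)\le\frac12(1+(1-2p)^T)$.

For c), let the variables be $X,Y,Z$. Suppose that $X+Y$ takes two distinct values $u,v$, each with probability greater than $\kappa-\kappa^2/10$. Let $A$ be the set of values that $X$ takes with probability greater than $\kappa/2$. Then $\PP\{u-Y\notin A\}$ and $\PP\{v-Y\notin A\}$ are less than $\kappa/5$. Since $A$ is finite and non-empty, $A'=\{a\in A:a+v-u\in A\}$ is a proper subset of $A$. Thus
\[
\PP\{X+Y=u\}\le\kappa\PP\{X\in A'\}+\kappa\PP\{u-Y\notin A'\}<\kappa(1-\kappa/2)+2\kappa^2/5,
\]
a contradiction. So there is at most one such value. For each $x$, the variable $x-Z$ avoids it with probability at least $p$, which gives c).
\end{proof}

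\paragraph{2.2 A substitute for choosing a basis}

The degree of an algebraic set will mean the sum of the degrees of its irreducible components. With this convention, B\'ezout's inequality $\deg(Y\cap Y')\le\deg Y\deg Y'$ always holds \cite{Hei}.

\begin{lemma}\label{cut}
Let $Z\subset\C^N$ be an algebraic set, and let $\mathcal F_1,\dots,\mathcal F_r$ be finite lists of polynomials of degree at most $D$. For each $S\subset\{1,\dots,r\}$ there is a collection $\mathcal L_S$ of at most $D^{|S|}\deg Z$ irreducible varieties, depending only on $Z$ and $(\mathcal F_a)_{a\in S}$, with the following property.

Suppose all the lists vanish at a point $x$ lying on a component of $Z$ of dimension at most $k$. Then $x\in Y\in\mathcal L_S$ for some $S$ with $|S|\le k$, where every $\mathcal F_a$ with $a\notin S$ vanishes identically on $Y$, and so does at least one member of every $\mathcal F_a$ with $a\in S$.
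\end{lemma}

\begin{proof}
Let $\mathcal L_\emptyset$ consist of the components of $Z$. If $a=\max S$, take each $Y\in\mathcal L_{S\setminus\{a\}}$ on which $\mathcal F_a$ does not vanish identically. Intersect it with the zero set of the first member of $\mathcal F_a$ that is non-zero on $Y$, and put the components in $\mathcal L_S$. B\'ezout's inequality gives the count. Given $x$, run through $a=1,\dots,r$, cutting whenever this rule applies and keeping a component through $x$. Each cut lowers the dimension.
\end{proof}

We call the indices in $S$ \emph{used}. To apply the lemma, fix $S$ and condition on enough coefficients to determine $\mathcal L_S$ and a set $\mathcal X$ of relevant points. Suppose that, at each point of $\mathcal X$, the unused lists all vanish with conditional probability at most $\tau$. Testing one point of $Y\cap\mathcal X$ for each $Y$, we see that they vanish on some $Y\in\mathcal L_S$ meeting $\mathcal X$ with conditional probability at most $|\mathcal L_S|\tau$.

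\paragraph{2.3 A concentration inequality for critical points}

If zero is often a critical value of a sum of two independent polynomials, the critical points must be concentrated in the following sense.

\begin{theorem}[Discrete Sard theorem]\label{sard}
There is an absolute constant $C$ with the following property. Let $m\ge1$ and $d\ge2$. Let $g,h$ be independent random polynomials on $\C^m$ of degree at most $d$, each taking finitely many values. Let $E$ be a set of pairs $(g,h)$ of probability $\rho>0$. For each $e=(g,h)\in E$, let $x_e$ be an isolated zero of $\nabla(g+h)$ with $(g+h)(x_e)=0$. Put
\[
\jet_e=(x_e,\nabla g(x_e),g(x_e))\in\C^{2m+1},\qquad\lambda=d^{Cm}/\rho .
\]
Then there is an algebraic set $\Sigma\subset\C^{2m+1}$ of dimension at most $m$ and degree at most $\lambda^{Cm}$ such that
\[
\PP\{e\in E,\ \jet_e\in\Sigma\}\ge\lambda^{-Cm}.
\]
\end{theorem}

The critical points are allowed to be degenerate. To handle this, we attach two valuations to each $e$.

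Put $N=2m+1$ and $t=1+1/(2d^m)$, and use coordinates $(x,y,z)\in\C^m\times\C^m\times\C$. Let $u=(u_1,\dots,u_m)$, $w=(w_1,\dots,w_m)$ and $\zeta$ be indeterminates, and let $\Omega$ be an algebraic closure of $\C(u,w)$. The derivations $\partial_{u_i},\partial_{w_i},\partial_\zeta$ extend to $\Omega(\zeta)$. They act coefficientwise on Puiseux series in a further variable $\eps$. We write $\ord$ for the order in $\eps$.

Fix $e=(g,h)\in E$. Over $\Omega$, consider the $m$ equations $\nabla(g+h)(x)=\eps(u+w)$ in $(x,\eps)$. Since $x_e$ is isolated, a component of their solution set through $(x_e,0)$ is a curve on which $\eps$ is not constant. Its degree is at most $d^m$. A branch of it gives $X_e\in\Omega[[\eps^{1/k}]]^m$, for some $k\le d^m$, with
\[
X_e(0)=x_e,\qquad\nabla(g+h)(X_e)=\eps(u+w).
\]
The series $(g+h)(X_e)$ vanishes at $\eps=0$ and has derivative $\eps(u+w)\cdot X_e'$. Hence
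\begin{equation}\label{flat}
\ord\,(g+h)(X_e)\ge1+1/k>t .
\end{equation}

For $\tau\in\{1,t\}$ and $P\in\C[x,y,z]$, define
\[
\iota_e^\tau(P)=P\bigl(X_e,\ \nabla g(X_e)-\eps u,\ g(X_e)+\eps^\tau\zeta\bigr),\qquad v_e^\tau(P)=\ord\iota_e^\tau(P).
\]
The $N$ polynomials $U=\nabla g(x)-y$, $W=y+\nabla h(x)$, $Z=z-g(x)$ are sent to the algebraically independent elements $\eps u$, $\eps w$, $\eps^\tau\zeta$. So $\iota_e^\tau$ is injective, $\C(x,y,z)$ is finite over $\C(U,W,Z)$, and $v_e^\tau$ extends to a valuation of $\C(x,y,z)$. All these valuations take values in one cyclic group $\mathsf G\subset\mathbb Q$.

Let $\lc_e(P)\in\Omega[\zeta]$ be the leading coefficient of $\iota_e^t(P)$. We say that $P\ne0$ \emph{detects} $e$ if $v_e^t(P)>v_e^1(P)$.

\begin{lemma}\label{val}
a) Each coordinate derivative lowers $v_e^\tau$ by at most $\tau$. In particular, $0\le v_e^\tau(P)\le2\deg P$ for a polynomial $P\ne0$.

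b) Leading coefficients $\lc_e(P)$ belonging to different values of $v_e^t(P)$ lie in different eigenspaces of one $\C$-linear operator.

c) We have $v_e^t(P)-v_e^1(P)\ge(t-1)\deg_\zeta\lc_e(P)$. If this degree is positive, then $v_e^t(\partial_zP)=v_e^t(P)-t$ and $\lc_e(\partial_zP)=\partial_\zeta\lc_e(P)$.
\end{lemma}

\begin{proof}
Write $\iota=\iota_e^\tau$, and let $\partial$ be a coordinate derivative. The identity
\begin{equation}\label{chain}
\iota\circ\partial=\Bigl(\eps^{-1}\sum_i\bigl(\iota(\partial U_i)\partial_{u_i}+\iota(\partial W_i)\partial_{w_i}\bigr)+\eps^{-\tau}\iota(\partial Z)\partial_\zeta\Bigr)\circ\iota
\end{equation}
holds on $U,W,Z$. Both sides are derivations, so it holds on the finite extension $\C(x,y,z)$. Polynomials have non-negative order, which gives the first claim of a). The second follows by differentiating $P$ down to a non-zero constant.

In the same way, $u\cdot\partial_u+w\cdot\partial_w+t\zeta\partial_\zeta$ agrees with $\eps\partial_\eps$ on the image of $\iota_e^t$. This gives b).

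Finally, $\iota_e^\tau(P)=\sum_jP_j\eps^{\tau j}\zeta^j$, with series $P_j$ over $\Omega$ that do not depend on $\tau$. Thus $v_e^\tau(P)=\min_j(\ord P_j+\tau j)$, and c) follows.
\end{proof}

\begin{lemma}\label{legendre}
For every polynomial $Q\ne0$ there is an algebraic set $\Sigma(Q)$, of dimension at most $m$ and degree at most $(\deg Q)^N$, which contains $\jet_e$ whenever $Q$ detects $e$.
\end{lemma}

\begin{proof}
If $Q$ detects $e$, so does one of its irreducible factors, and that factor involves $z$. Taking a union, we may assume that $Q$ is irreducible and involves $z$. Let $\mathcal Y\subset\C^N\times\C^{2m}$ be the closure of the set of $(x,y,z,\xi,\eta)$ with
\[
Q=0,\qquad Q_z\xi+\nabla_xQ=0,\qquad Q_z\eta+\nabla_yQ=0,\qquad Q_z\ne0 .
\]
It is a component of the solution set of the $N$ equations, so its degree is at most $(\deg Q)^N$. Let $\Sigma(Q)$ be its linear section $\{\xi=y,\ \eta=0\}$, viewed in $\C^N$.

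The form $dz-\xi\cdot dx-\eta\cdot dy$ vanishes on a dense open subset of $\mathcal Y$, hence on a resolution of $\mathcal Y$. By generic smoothness it vanishes on the smooth locus of every subvariety of $\mathcal Y$. So $dz=y\cdot dx$, and hence $\sum dy_i\wedge dx_i=0$, on the smooth locus of $\Sigma(Q)$. The tangent spaces of $\Sigma(Q)$ therefore project injectively onto isotropic subspaces of $\C^{2m}$. This gives $\dim\Sigma(Q)\le m$.

Suppose $Q$ detects $e$, and put $X=X_e$ and $Y=\nabla g(X)-\eps u$. Factor $Q(X,Y,g(X)+r)=a\prod_i(r-r_i)$ over the field of Puiseux series over $\Omega$. Then
\[
v_e^\tau(Q)=\ord a+\sum_i\min(\tau,\ord r_i),
\]
so some root $r_i$ has order greater than $1$. Put $Z'=g(X)+r_i$. The coordinates of $(X,Y)$ are algebraically independent over $\C$, so $Q_z(X,Y,Z')\ne0$.

Formula \eqref{chain}, without its last term, extends $\partial_{x_j}$ and $\partial_{y_j}$ from $\C(X,Y)$ to the Puiseux field. These extensions lower the order by at most $1$. Differentiating $Q(X,Y,Z')=0$ shows that
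\[
(X,\ Y,\ Z',\ \nabla g(X)+\partial_xr_i,\ \partial_yr_i)
\]
satisfies every equation of $\mathcal Y$. The derivatives of $r_i$ have positive order. Setting $\eps=0$ gives $\jet_e\in\Sigma(Q)$.
\end{proof}

\begin{lemma}\label{root}
Let $P\ne0$ have degree at most $D$, and let $q\ge1$ be an integer. There is a polynomial $Q\ne0$ of degree at most $D/q$ such that
\[
v(P)/q-2N\le v(Q)\le v(P)/q\qquad\text{for all }v=v_e^\tau .
\]
\end{lemma}

\begin{proof}
Homogenize $P$ to a divisor $\Delta$ of degree $D$ on projective $N$-space, and let $\mathcal J$ be the multiplier ideal of $\Delta/q$. We use three standard facts from \cite{Laz}.
\begin{enumerate}
\item[(i)] The sheaf $\mathcal J(\lfloor D/q\rfloor)$ is globally generated. This follows from Nadel vanishing and Castelnuovo--Mumford regularity (Theorem 9.4.8 and Proposition 9.4.26).
\item[(ii)] $\mathcal O(-\Delta)=\mathcal J(\Delta)\subset\mathcal J^q$, by subadditivity (Theorem 9.5.20).
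\item[(iii)] Let $F$ be a prime divisor on a smooth variety with a proper birational map to $\C^N$, and let $k_F$ be the order of the Jacobian along $F$. Then $\ord_FQ\ge\ord_F(P)/q-(k_F+1)$ for $Q\in\mathcal J$, by the definition of $\mathcal J$.
\end{enumerate}
Take a generic $Q$ of degree at most $D/q$ in $\mathcal J$. By (i), it minimizes each of our finitely many valuations on $\mathcal J$. Then (ii) gives the upper bound.

Each $v$ is discrete. Its residue field has transcendence degree $N-1$, as one sees from the Laurent monomials in $U,W,Z$ of value zero. By Zariski's theorem \cite[Lemma 2.45]{KM}, $v=\theta\ord_F$ for some $\theta>0$ and some $F$ as in (iii). Choose rational functions $s_1,\dots,s_N$ that are local coordinates at a general point of $F$, with $s_1$ defining $F$. Lemma \ref{val}.a gives
\[
-\theta k_F=v\Bigl(\det\frac{\partial(s_1,\dots,s_N)}{\partial(x,y,z)}\Bigr)\ge\theta-2N .
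\]
So $\theta(k_F+1)\le2N$, and (iii) gives the lower bound.
\end{proof}

\begin{lemma}\label{joints}
There is an absolute constant $C_0\ge2$ with the following property. Take polynomials $g_1,\dots,g_M$ and $h_1,\dots,h_M$. Let $E_0\subset E$ consist of $J\ge1$ pairs $(g_i,h_j)$ whose points $\jet_e$ are distinct. Put $\lambda_1=d^{C_0m}M^2/J$. Then some polynomial of degree at most $\lambda_1$ detects at least $J/\lambda_1$ members of $E_0$.
\end{lemma}

\begin{proof}
Let $V_D$ be the space of polynomials on $\C^N$ of degree at most $D$. We take $D$ large in terms of all the other data.

\emph{Step 1: dividing $V_D$ among the pairs.} Choose real numbers $\alpha_e$, for $e\in E_0$, that are distinct modulo $\mathsf G$. For $P\ne0$ put $|P|=\min_e(v_e^t(P)+\alpha_e)$. The unique minimizing $e$ is said to \emph{own} $P$. Let $L_e$ be the $\C$-span of the $\lc_e(P)$ with $P\in V_D$ owned by $e$, and put $b_e=b_e(\alpha,D)=\dim L_e$.

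The subspaces $\{|P|\ge\sigma\}$ filter $V_D$. At a value $\sigma\in\alpha_e+\mathsf G$, the graded piece is identified with the space of coefficients of $\eps^{\sigma-\alpha_e}$ in $\iota_e^t(P)$. By Lemma \ref{val}.b,
\begin{equation}\label{total}
\sum_eb_e=\dim V_D .
\end{equation}

Choose an affine function $\phi_e$ vanishing at $\jet_e$ and at none of the other $J-1$ points. Let $\alpha'$ be obtained from $\alpha$ by adding $v_e^t(\phi_e)>0$ to $\alpha_e$. This move does not decrease $b_{e'}$ for $e'\ne e$. Multiplication by $\phi_e$ shows that $b_{e'}(\alpha',D)\le b_{e'}(\alpha,D+1)$ for all $e'$. By \eqref{total}, the move therefore decreases $b_e$ by at most
\[
\omega=\dim V_{D+1}-\dim V_D=O(D^{N-1}).
\]

Make this move as long as some $e$ has $b_e>J^{-1}\dim V_D+\omega$. Once moved, $e$ satisfies $b_e>J^{-1}\dim V_D$ forever. Hence some $e_0$ is never moved. Since $b_e>0$ forces $\alpha_e\le\alpha_{e_0}+2D$, the process stops. At that time \eqref{total} gives
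\begin{equation}\label{balanced}
b_e\ge J^{-1}\dim V_D-J\omega\ge(2J)^{-1}\dim V_D\qquad\text{for all }e\in E_0 .
\end{equation}

\emph{Step 2: restriction to one $g$ or one $h$.} Let $b_e'$ and $b_e''$ be the dimensions of the spans of $L_e$ over $\C(u,\zeta)$ and $\C(w,\zeta)$, respectively. Put $B_D=\binom{dD+m}m$. We claim that the $b'_e$ of the pairs with a given first entry $g$ have sum at most $B_D$.

For each such $e$, choose $b'_e$ polynomials $P_{e,i}\in V_D$ owned by $e$ whose leading coefficients are independent over $\C(u,\zeta)$. The polynomials
\[
P_{e,i}\bigl(x,\ \nabla g(x)-\eps u,\ g(x)+\eps^t\zeta\bigr)
\]
have degree at most $dD$ in $x$. It suffices to show that they are independent over the field of Puiseux series over $\C(u,\zeta)$. Suppose there is a relation with coefficients $a_{e,i}$. Choose $e$ at which $\ord a_{e,i}+|P_{e,i}|$ attains its minimum $\sigma$, and substitute $x=X_e$. Terms belonging to other pairs have order greater than $\sigma-\alpha_e$. The coefficient of $\eps^{\sigma-\alpha_e}$ is then a non-trivial relation among the $\lc_e(P_{e,i})$, a contradiction.

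For a given second entry $h$, substitute $(x,\,-\nabla h(x)+\eps w,\,-h(x)+\eps^t\zeta)$ instead. At $x=X_e$ this differs from $\iota_e^t$ only by the term $(g+h)(X_e)$ in the last coordinate. By \eqref{flat}, no order or leading coefficient changes. So the same bound holds for the $b''_e$. By Markov's inequality, at least $J/2$ pairs satisfy
\begin{equation}\label{restricted}
b_e',\,b_e''\le4MB_D/J .
\end{equation}

\emph{Step 3: a local inequality.} Let $\delta_e$ be the largest $\zeta$-degree in $L_e$. We claim that
\begin{equation}\label{local}
b_e\le b_e'b_e''(\delta_e+1).
\end{equation}
The commuting derivations $\partial_u,\partial_w,\partial_\zeta$ of $\Omega(\zeta)$ have field of constants $\C$. By the generalized Wronskian criterion, their monomials $\partial^\mu$, restricted to $L_e$, span $\operatorname{Hom}_\C(L_e,\Omega(\zeta))$ over $\Omega(\zeta)$.

Fix a monomial order, and call $\mu$ standard if $\partial^\mu|_{L_e}$ is not an $\Omega(\zeta)$-combination of earlier ones. There are exactly $b_e$ standard indices. Differentiating a relation shows that they form a down-set. The standard indices involving only $w$ give independent $\C(u,\zeta)$-linear maps, so there are at most $b'_e$ of them. Similarly, at most $b''_e$ involve only $u$, and at most $\delta_e+1$ involve only $\zeta$. The down-set lies in the product of these three sets, which proves \eqref{local}.

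Now $\dim V_D/B_D^2\sim D\,m!^2/(N!\,d^{2m})$ and $N!/m!^2\le12^m$. So \eqref{balanced}--\eqref{local} show that at least $J/2$ pairs have $\delta_e\ge\beta D$, where $\beta=J/(d^{Cm}M^2)\le1$.

\emph{Step 4: one polynomial for many pairs.} Each of these pairs $e$ owns some $P_e\in V_D$ with $\deg_\zeta\lc_e(P_e)\ge\beta D$. The numbers $|P_e|$ lie in an interval of length $2D$. Hence some $\sigma$ belongs to at least $\beta J/12$ of the intervals $[\,|P_e|-\beta D/2,\,|P_e|\,]$.

For such a pair $e$, put $P'_e=\partial_z^jP_e$, where $j=\lfloor(|P_e|-\sigma)/t\rfloor$. Lemma \ref{val} gives
\[
|P_e'|\ge\sigma,\qquad v_e^1(P_e')\le\sigma-\alpha_e+2-(t-1)\beta D/2 .
\]
Let $P$ be generic in the subspace $\{|P|\ge\sigma\}$ of $V_D$. Then $v_e^1(P)\le v_e^1(P'_e)$ and $v_e^t(P)\ge\sigma-\alpha_e$. For all these pairs, therefore,
\[
v_e^t(P)-v_e^1(P)\ge(t-1)\beta D/3 .
\]
Apply Lemma \ref{root} with $q=\lfloor(t-1)\beta D/(7N)\rfloor$. The resulting $Q$ detects all these pairs and has degree at most $8N/((t-1)\beta)$. This proves the lemma for a suitable $C_0$.
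\end{proof}

\begin{proof}[Proof of Theorem \ref{sard}]
Put $\lambda_0=2d^{C_0m}/\rho$. Let $V$ be the space of polynomials on $\C^N$ of degree at most $\lambda_0$, let $R=\dim V\le(2\lambda_0)^N$, and let $M=\lceil\lambda_0^3R\rceil$. Let $\eta$ be the maximum of $\PP\{e\in E,\jet_e\in\Sigma\}$ over algebraic sets of dimension at most $m$ and degree at most $\lambda_0^N$. It suffices to show that $\eta\ge M^{-10}$. Suppose not.

Take independent copies $g_1,\dots,g_M$ of $g$ and $h_1,\dots,h_M$ of $h$. The point $\jet_{(g,h)}$ lies on the graph of $(\nabla g,g)$ and on the graph of $(-\nabla h,-h)$. These graphs have dimension $m$ and degree at most $d^{m+1}$. So a given index pair lies in $E$ and shares its point with another index pair with probability at most $2M\eta\le\rho/4$.

Let $J$ count the index pairs in $E$ whose point is not shared. Then $\EE J\ge3\rho M^2/4$, so $J\ge\rho M^2/2$ with probability at least $\rho/4$. On this event, Lemma \ref{joints} gives $Q\in V$ detecting at least $M^2/\lambda_0^2>4RM$ sampled pairs.

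For each non-zero subspace $\mathcal W\subset V$, fix in advance $Q_{\mathcal W}\in\mathcal W$ minimizing all the $v_e^\tau$, $e\in E$, on $\mathcal W$. Let $\mathcal W$ be the intersection of the subspaces $\{v\ge v(Q)\}$ of $V$, where $v$ runs over the valuations of the sampled pairs in $E$. Then $Q_{\mathcal W}$ detects the same sampled pairs as $Q$.

Already $R$ of these subspaces have intersection $\mathcal W$. Each is specified by an index pair, by $\tau$ and by its dimension, so there are at most $(2M^2R)^R$ specifications. Delete the at most $R$ rows and $R$ columns that occur in the specification. More than $2RM$ detected pairs remain, and among them are $R$ pairs in distinct rows and columns. By Lemma \ref{legendre}, their points lie in $\Sigma(Q_{\mathcal W})$.

For a fixed specification and $R$ fixed such index pairs, this has probability at most $\eta^R$, by independence. Hence
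\[
\rho/4\le(2M^4R\eta)^R\le2M^{-5},
\]
which contradicts $M\ge2/\rho$.
\end{proof}

\section{Proofs for Ginibre systems}

Both main theorems follow from an estimate for zeros in the torus. We prove it here for Ginibre systems, and in Section \ref{wigner} for Wigner systems.

\begin{proposition}\label{torus}
There are absolute constants $c,K>0$ such that, if $n\ge K$, $d\ge3$, $pn\ge1/10$ and $pdn\ge K$, then a Ginibre or Wigner system satisfying \eqref{jump} has a common zero in the torus with probability at most $(pdn)^{-cn}$.
\end{proposition}

In proving it, we may assume that the coefficients are reduced. We may also argue along an arbitrary sequence of parameters with $n\to\infty$, $pn\ge1/10$ and $pdn\to\infty$. Put
\[
n'=\lfloor n/40\rfloor,\quad L=\binom{n'+d-3}{d-2},\quad\Gamma=pL,\quad\nu=\lfloor\Gamma^{1/10}\rfloor,\quad\gamma=\frac2\nu,\quad s_i=\frac{s_0}{(2\nu^2)^i}.
\]
Thus $L$ is the number of monomials of degree $d-2$ in $n'$ variables.

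If $d=3$, then $\Gamma=pn'$. If $d\ge4$, then $\Gamma=\frac{pn'}{d-2}\binom{n'+d-3}{d-3}$, and this binomial coefficient eventually exceeds any fixed power of $d$. In both cases $d=\Gamma^{o(1)}$, and eventually $\Gamma\ge(pdn)^{1/2}$ and $s_2L\ge\nu^2$. It therefore suffices to prove a bound $\gamma^{cn}$. Factors such as $(Cd)^{Cn}$ and $n\log\Gamma$ are $\gamma^{-o(n)}$.

Let $H$ be a form of degree $d-1$ in $r$ variables, $n/20\le r\le n$, whose coefficients are independent and lazy of rate $s_i$. For a point $x$ of the torus and a subspace $U\ni x$ of $\C^r$, put
\[
\rho_i(x,U)=\PP\{dH(x)|_U=0\},\qquad\rho_i(x)=\rho_i(x,\C x)=\PP\{H(x)=0\}.
\]
The last equality is Euler's identity. For a family of forms indexed by $a$ we write $\rho_{a,i}$.

\begin{lemma}\label{jets}
a) For $i\le2$ we have $\rho_i(x,U)\le\gamma^{(\dim U)/4}\rho_{i+1}(x,U)$.

b) Suppose $i\le2$ and $\rho_i(x,U)\ge\sigma\ge\gamma^{r/20}$. Take $\ell=\lfloor r/4\rfloor$ independent copies of $H$. With probability at least $(\sigma/2)^\ell$, their differentials at $x$ vanish on $U$ and are linearly independent.
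\end{lemma}

\begin{proof}
a) Apply Lemma \ref{relative} to the vectors $d\mu(x)|_U\in U^*$, where $\mu$ runs over the monomials. They are non-zero because $x\in U$. This settles the case $k=\dim U\le3$.

Otherwise, choose a set $B_0$ of $k_0=\min(k,\lfloor r/2\rfloor)$ coordinates that are linearly independent on $U$. Let $\mu$ be a monomial of degree $d-2$ in the other coordinates. Up to non-zero scalars, the differentials of the $x_b\mu$, $b\in B_0$, are $dx_b/x_b+d\mu/\mu$. Their restrictions to $U$ have rank at least $k_0-1\ge k/4$. Different $\mu$ give disjoint subfamilies, and there are at least $L$ of them.

b) The common kernel $U'$ of the differentials chosen so far contains $U$ and has dimension at least $r/2$. By a), $\rho_i(x,U')\le\gamma^{r/8}\le\sigma/2$. So the next differential vanishes on $U$ but not on $U'$ with probability at least $\sigma/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{torus} for Ginibre systems]
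Define $\rho_{a,i}$ from the lazy versions of $F_a$, and put $\sigma(x)=\max_a\rho_{a,1}(x)$. By \eqref{fourier} and Lemma \ref{jets}.a, $\PP\{F_a(x)=0\}\le\gamma^{1/4}\sigma(x)$.

First consider zeros with $\sigma(x)\le\gamma^{n/20}$. Apply Lemma \ref{cut} to the hyperplane $x_1=1$. At least one form is unused, so such a zero exists with probability at most $(2d)^n\gamma^{n/20}$.

Next fix $a$ and a number $\sigma=2^j\gamma^{n/20}\le1$ with $j\ge0$. Let $E$ be the event that some common zero $x$ in the torus has $\sigma<\sigma(x)=\rho_{a,1}(x)\le2\sigma$. Independently of the system, take $\ell=\lfloor n/4\rfloor$ lazy copies of $F_a$ of rate $s_1$. Let $Z$ be their common zero set.

Given a system in $E$, Lemma \ref{jets}.b shows that, with probability at least $(\sigma/2)^\ell$, the point $x$ lies on a component of $Z$ of dimension $n-\ell$. Lemma \ref{cut} then leaves at least $\ell$ forms unused. Hence
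\[
\PP(E)(\sigma/2)^\ell\le2^nd^{2n}(2\gamma^{1/4}\sigma)^\ell .
\]
So $\PP(E)\le\gamma^{n/16-o(n)}$. Summing over $a$ and $j$ finishes the proof.
\end{proof}

Let $q_k$ be the probability that some common zero has exactly $k$ non-zero coordinates. Let $T_k=\binom{k+d-2}{d-1}$ be the number of monomials of degree $d-1$ in $k$ variables. Induction on $d\ge3$ gives $T_k\ge dk(k+1)/6\ge dk/2$ for $k\ge2$.

\begin{lemma}\label{small}
Consider a Ginibre or Wigner system whose coefficients are finitely supported and satisfy \eqref{jump}. For $2\le k\le n/10$,
\begin{equation}\label{qk}
q_k\le\binom nk\sum_{j<k}\binom nj\cdot d^k\varrho(T_k)^{n-2k}.
\end{equation}
Moreover, for every $\bar\varrho\in[\varrho(d),1]$,
\begin{equation}\label{q2}
q_2\le n^2d\bigl(1+n(1-\bar\varrho)\bigr)\bar\varrho^{\,n-3}.
\end{equation}
\end{lemma}

\begin{proof}
Fix the support $S$. For both kinds of system, the restrictions to $\C^S$ of the $n-k$ forms $F_a$, $a\notin S$, have jointly independent coefficients. Each vanishes at a given point of support $S$ with probability at most $\varrho(T_k)$. Set one coordinate equal to $1$ and apply Lemma \ref{cut}. At most $k-1$ forms are used, which gives \eqref{qk}.

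For $k=2$, let $\ell=n-2$, and let $u_j\le\bar\varrho^{\,j}$ be the probability that the first $j$ restrictions vanish identically. The first non-zero restriction leaves at most $d$ projective points. The probability for this $S$ is therefore at most
\[
d\Bigl(u_\ell+\sum_{j=1}^\ell(u_{j-1}-u_j)\bar\varrho^{\,\ell-j}\Bigr)=d\Bigl(\bar\varrho^{\,\ell-1}+(1-\bar\varrho)\sum_{j=1}^{\ell-1}u_j\bar\varrho^{\,\ell-j-1}\Bigr).
\]
This gives \eqref{q2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse} for Ginibre systems]
Let $k\le j\le n/10$ and $y=pdj\ge K$. By Lemma \ref{lists}, we may use \eqref{qk} with $\kappa$ replaced by $1-p/2$. Since $pn\ge1$, we have $d^j\le y^j(n/j)^j\le y^{n/10}e^n$. By Lemma \ref{sums}.a, for $K$ large,
\[
q_j\le(4e)^ny^{n/10}(C/\sqrt y)^{4n/5}\le(pdk)^{-n/4}.
\]
Now let $S$ be a support of size $j\ge\max(k,n/10)$. The restrictions to $\C^S$ of the $F_a$, $a\in S$, form a system of the same kind in $j$ variables. By Proposition \ref{torus}, all these supports together contribute at most $2^n(pdk)^{-cn/10}$. Sum the bounds and adjust $c$ and $K$.
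\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for Ginibre systems]
We begin with b). By Lemma \ref{lists} with $q\to\infty$, we may assume that the coefficients are finitely supported. Choose $K_1\ge K$ with $K_1^{-c}\le\kappa_0/2$. By Theorem \ref{sparse}, the support sizes $k\ge2$ with $pdk\ge K_1$ contribute at most $(\kappa/2)^n$ in total.

For the remaining sizes, $dk<K_1/p=o(n)$. So \eqref{qk} gives $q_k/\kappa^n\le e^{o(n)}(\varrho(T_k)/\kappa)^{n-2k}$. If $p\ge10^{-3}$, this is exponentially small by Lemma \ref{sums}.c. If $p<10^{-3}$ and $pT_k>0.02$, it is exponentially small because Lemma \ref{sums}.b gives $\varrho(T_k)\le0.99\kappa$.

It remains to treat $p<10^{-3}$ and $pT_k\le0.02$. Here $\varrho(T_k)\le e^{-0.99pT_k}$, $\kappa^{-n}\le e^{1.01pn}$ and $d^k\le e^{2T_k}$. For $k\ge3$ and $n$ large, using $pn>0.95\log n$, we get
\[
q_k/\kappa^n\le n^{2k-1}d^ke^{-pn(0.98T_k-1.01)}\le n^{2k-0.04-0.92T_k}.
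\]
Since $T_k\ge k(k+1)/2$, this is at most $n^{0.44}$ for $k=3$ and at most $n^{-1}$ for $k\ge4$. For $k=2$, use \eqref{q2} with $\bar\varrho=e^{-0.99pd}$, and put $y=pnd>2.85\log n$. Then
\[
q_2/\kappa^n\le2n^2y^2e^{-0.64y}\le n^{0.2}.
\]
The sum of all these ratios is less than $\sqrt n$ for large $n$. This proves b).

For a), put $\Theta=1-(1-\kappa^n)^n$. If $p\le0.95(\log n)/n$, then $n\kappa^n\ge n^{0.04}$ for large $n$. Hence $(1+n^{-2/5})\Theta\ge1$, and there is nothing to prove. Otherwise $\kappa^n\le n^{-0.95}$. Since $\Theta\ge\frac12\min(1,n\kappa^n)$, we have $\sqrt n\,\kappa^n\le2n^{-0.45}\Theta$. Now use b) and Remark \ref{sharp}.
\end{proof}

\section{Proofs for Wigner systems}\label{wigner}

We keep the conventions introduced after Proposition \ref{torus}. The first lemma concerns independent lazy forms. It says that their Jacobian matrix rarely has a large kernel at a structured zero.

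\begin{lemma}\label{corank}
Let $n/20\le r\le n$ and $2\le k\le r$. Let $H_1,\dots,H_r$ be independent lazy forms of rate $s_1$ and degree $d-1$ in $r$ variables, with Jacobian matrix $\mathbf J(x)$. With probability at least $1-\gamma^{rk/150}$, no point $x$ of the torus satisfies
\[
H_1(x)=\dots=H_r(x)=0,\qquad\dim\ker\mathbf J(x)=k,\qquad\max_a\rho_{a,1}(x)\ge\gamma^{r/40}.
\]
\end{lemma}

\begin{proof}
We first prove an exchange estimate. Fix forms $g_1,\dots,g_\ell$ of degree $d-1$ and a number $\tau$. Consider the event that some point $x$ of the torus has the following three properties:
\begin{itemize}
\item the $dg_i(x)$ are linearly independent;
\item the common kernel $U$ of all the $dg_i(x)$ and $dH_a(x)$ contains $x$ and has dimension $j\le k$;
\item $\rho_{a,1}(x,U)\le\tau$ for all $a$.
\end{itemize}
We claim that this event has probability at most
\begin{equation}\label{exchange}
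(3d)^r(rd)^k\tau^\ell=\gamma^{-o(rk)}\tau^\ell .
\end{equation}

Indeed, some set $S_0$ of $r-j-\ell$ of the $dH_a(x)$ completes the $dg_i(x)$ to a basis of $U^\perp$. Fix $S_0$ and condition on the corresponding forms. Let $Z$ be the common zero set of these forms and the $g_i$. By Euler's identity, $x$ lies on a component of $Z$ of dimension $j$.

For $a\notin S_0$, let $\mathcal F_a$ list the maximal minors of the Jacobian matrix of these $r-j$ forms together with $H_a$. Wherever the $r-j$ differentials are independent, $\mathcal F_a$ vanishes exactly when $dH_a$ vanishes on their common kernel. Let $\mathcal X$ be the set of points $x'$ of $Z$ in the torus where they are independent and their common kernel $U'$ has $\rho_{a,1}(x',U')\le\tau$ for all $a$. Lemma \ref{cut} uses at most $j$ of the $j+\ell$ lists, and their degrees are at most $rd$. There are at most $3^r$ choices of $S_0$ and the used set. This proves \eqref{exchange}.

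Now let $x$ be as in the lemma. Call $U$ \emph{admissible} if $x\in U\subset\ker\mathbf J(x)$ and $\dim U\ge k/2$. Put $\sigma(x,U)=\max_a\rho_{a,2}(x,U)$.

\emph{Case 1: some admissible $U_0$ has $\sigma(x,U_0)>\gamma^{r/20}$.} Fix a maximizing index $a$ and a number $\sigma=2^i\gamma^{r/20}$ with $\sigma<\sigma(x,U_0)\le2\sigma$. Let the $g_i$ be $\ell=\lfloor r/4\rfloor$ independent versions of $H_a$ of rate $s_2$. By Lemma \ref{jets}, with conditional probability at least $(\sigma/2)^\ell$ the event above occurs with $\tau=2\gamma^{k/8}\sigma$. After summing over $a$ and $\sigma$, this case has probability at most
\[
\gamma^{-o(rk)}(4\gamma^{k/8})^\ell=\gamma^{rk/32-o(rk)}.
\]

\emph{Case 2: every admissible $U$ has $\sigma(x,U)\le\gamma^{r/20}$.} Fix $a$ with $\rho_{a,1}(x)\ge\gamma^{r/40}$. Let the $g_i$ be $\ell=\lfloor k/2\rfloor\ge k/3$ independent copies of $H_a$. Start from $U=\ker\mathbf J(x)$. At each step, with probability at least $\gamma^{r/40}-\gamma^{r/20}\ge\gamma^{r/40}/2$, we have $g_i(x)=0$ and $dg_i(x)|_U\ne0$. We then replace $U$ by $U\cap\ker dg_i(x)$, which is still admissible. If all steps succeed, the event above occurs with $\tau=\gamma^{r/20}$. So this case has probability at most
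\[
\gamma^{-o(rk)}(2\gamma^{r/40})^\ell\le\gamma^{rk/120-o(rk)}.
\]
The error terms are uniform in $k$, and the lemma follows.
\end{proof}

Let $f$ be the form defining the Wigner system, and let $\mathbb K$ be the field generated by the finitely many possible values of its coefficients. Fix $\omega_1,\dots,\omega_n\in\C$ algebraically independent over $\mathbb K$.

\begin{lemma}\label{slice}
Suppose $\nabla f$ has a zero in the torus. Then there are $I\subset\{1,\dots,n\}$ and a zero $x$ of $\nabla f$ in the torus such that $x$ is an isolated point of
\[
\{x':\ x'_I=\omega_I,\ \partial_af(x')=0\text{ for all }a\notin I\}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be a component of $\{\nabla f=0\}$ meeting the torus, and let $x_I$ be a transcendence basis of its function field. All the components are defined over $\overline{\mathbb K}$. So the fibre $Y\cap\{x_I=\omega_I\}$ is finite and non-empty, lies in the torus, and meets no other component. Let $x$ belong to this fibre.

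Let $Y'$ be a component of the displayed set through $x$. Then $f$ is constant on $Y'$, and the constant is $f(x)=0$. For $i\in I$, choose a derivation of $\C$ over $\mathbb K$ that sends $\omega_i$ to $1$ and the other $\omega_j$ to $0$. Applying it to $f(x')=0$ gives $\partial_if(x')=0$ for every $x'\in Y'$. Hence $\nabla f=0$ on $Y'$. So $Y'$ lies in $Y$, and therefore in the finite fibre.
\end{proof}

For each $f$ with a singular point in the torus, fix such a pair $(I(f),x(f))$.

For disjoint sets of indices $A,B$, let $\mathcal M(A,B)$ be the set of monomials $x_a\mu$, where $a\in A$ and $\mu$ is a monomial of degree $d-1$ in $x_B$. Their coefficients do not occur in $\partial_jf$ for $j\notin A\cup B$. Replacing these coefficients by lazy versions of rate $s_i$, and all others by zero, gives a form
\[
G=\sum_{a\in A}x_aH_a(x_B).
\]
Put $\pi_i(A,B;x)=\PP\{\nabla G(x)=0\}$, which equals $1$ if $A=B=\emptyset$. By \eqref{fourier}, conditionally on the coefficients outside $\mathcal M(A,B)$,
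\begin{equation}\label{block}
\PP\{\partial_jf(x)=0\text{ for all }j\in A\cup B\}\le\pi_0(A,B;x)\le\pi_1(A,B;x).
\end{equation}
If $x$ is in the torus, then for each $\mu$ the gradients of the $x_a\mu$, $a\in A$, are linearly independent at $x$. So Lemma \ref{relative} gives
\begin{equation}\label{gain}
\pi_0(A,B;x)\le\gamma^{|A|}\pi_1(A,B;x)\qquad\text{if }|B|\ge n' .
\end{equation}

Put $\Lambda=\gamma^{-n/10^5}$ and $r_0=\lfloor n/8\rfloor$. Call a point $x$ of the torus \emph{structured} if $\pi_1(A,B;x)\ge\Lambda^{-n}$ for some disjoint $A,B$ of size $r_0$. Otherwise call it \emph{unstructured}.

\begin{lemma}\label{unstructured}
The probability that $x(f)$ is defined and unstructured is at most $\gamma^{cn}$.
\end{lemma}

\begin{proof}
At a cost of $2^n$, fix $I(f)=I$. Put $m=n-|I|$, and let $\rho'$ be the probability to be bounded. We may assume $\rho'>0$.

If $m\le n/2$, apply Lemma \ref{cut} to the space $\{x_I=\omega_I\}$ and the $n$ partial derivatives. The unused indices contain disjoint sets $A,B$ of size $r_0$. So \eqref{block} gives $\rho'\le(2d)^n\Lambda^{-n}$.

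Let $m>n/2$. Colour the monomials independently and uniformly with two colours, and write $f=g+h$ accordingly. Call $x$ \emph{good} if the following holds for both colours and all disjoint $A,B$ of size $r_0$: the terms of that colour in $\mathcal M(A,B)$ contribute to $\nabla f(x)$ a random vector with biggest jump at most $\Lambda^{-n/2}$.

Bound this biggest jump by the first integral in \eqref{fourier}. Averaging over the colouring turns that bound into the second integral, which is at most $\pi_0(A,B;x)$. By Markov's inequality, a given unstructured point fails to be good with probability at most $2\cdot4^n\Lambda^{-n/2}\le1/2$. Hence we can fix a colouring for which the event
\[
E=\{I(f)=I\text{ and }x(f)\text{ is good}\}
\]
has probability $\rho\ge\rho'/2$.

Restrict $g$ and $h$ to $\{x_I=\omega_I\}\cong\C^m$. The restrictions are independent, and they determine $f$ by the choice of the $\omega_i$. By Lemma \ref{slice}, Theorem \ref{sard} applies. It gives a set $\Sigma$, with $\lambda=d^{Cm}/\rho$.

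On $E$, the point $\jet_e$ satisfies the $2m$ equations
\[
y_a=\partial_ag(x),\qquad y_a=-\partial_ah(x)\qquad(a\notin I).
\]
Apply Lemma \ref{cut} to $\Sigma$ and these equations. At most $m$ of them are used. So for one colour at least $m/2\ge2r_0$ indices are unused. Choose disjoint $A,B$ of size $r_0$ among them. The coefficients of that colour in $\mathcal M(A,B)$ occur in no used equation. Conditionally on all other coefficients, the unused equations hold at a given point with good $x$ with probability at most $\Lambda^{-n/2}$. Therefore
\[
\lambda^{-Cm}\le\PP\{E,\ \jet_e\in\Sigma\}\le(4d)^m\lambda^{Cm}\Lambda^{-n/2}.
\]
Since $m\le n$, it follows that $\rho\le(Cd)^{Cn}\Lambda^{-c}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{structured}
The probability that $x(f)$ is defined and structured is at most $\gamma^{cn}$.
\end{lemma}

\begin{proof}
For each structured $x$, choose disjoint sets $A,B$ of a common size $r\ge0$ maximizing $\pi_1(A,B;x)\Lambda^{20r}$. The maximum is at least $\Lambda^{20r_0-n}\ge\Lambda^n$. Hence
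\[
r\ge n/20,\qquad\pi_1(A,B;x)\ge\Lambda^{-20r},\qquad\Lambda^{20}\le\gamma^{-r/250}.
\]
Since $\pi_1(A,B;x)\le\prod_{a\in A}\rho_{a,1}(x_B)$, we also have
\begin{equation}\label{row}
\max_{a\in A}\rho_{a,1}(x_B)\ge\Lambda^{-20}\ge\gamma^{r/40}.
\end{equation}

At a cost of $8^n$, fix $I,A,B$. Let $E$ be the event that $I(f)=I$ and that $x(f)$ is structured with chosen pair $(A,B)$. Let $G=\sum_{a\in A}x_aH_a(x_B)$ have rate $s_1$ and be independent of $f$. Then
\begin{equation}\label{identity}
\PP(E)=\EE\,\frac{\mathbf 1_E\,\mathbf 1\{\nabla G(x(f))=0\}}{\pi_1(A,B;x(f))}.
\end{equation}
Write $x=x(f)$, and split this expectation according to $k=\dim\ker\mathbf J(x_B)$, where $\mathbf J$ is the Jacobian matrix of the $H_a$. All the $H_a$ vanish at $x_B$, so $k\ge1$.

Fix $G$ and $k$. The Hessian of $G$ has a zero $A\times A$ block, and its $A\times B$ block is $\mathbf J$. Its rank at $x$ is therefore at least $2(r-k)$. So $x$ lies on a component of $Z=\{\nabla G=0\}\subset\C^n$ of dimension at most $n-2(r-k)$.

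Apply Lemma \ref{cut} to $Z$, with the single polynomials $\partial_af$ $(a\le n)$ and $x_i-\omega_i$ $(i\in I)$. By Lemma \ref{slice}, the resulting variety is the single point $x$. There are at most $4^n$ choices of the used set $S$, and $|\mathcal L_S|\le d^{2n}$.

For each $S$, choose disjoint sets $A',B'$ of size $r-k$ among the indices of the unused derivatives. Condition on the coefficients outside $\mathcal M(A',B')$, which determine $\mathcal L_S$. Let $\{x\}\in\mathcal L_S$ be a structured point with chosen pair $(A,B)$. By \eqref{block} and the maximality of $(A,B)$, its contribution to \eqref{identity} is at most
\[
\frac{\pi_0(A',B';x)}{\pi_1(A,B;x)}\le\frac{\pi_1(A',B';x)}{\pi_1(A,B;x)}\le\Lambda^{20k}.
\]

For $k=1$, \eqref{gain} improves this bound by a factor $\gamma^{r-1}$. For $k\ge2$, \eqref{row} and Lemma \ref{corank} show that the contribution is zero outside a set of forms $G$ of probability at most $\gamma^{rk/150}$. Consequently,
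\[
\PP(E)\le4^nd^{2n}\Bigl(\gamma^{r-1}\Lambda^{20}+\sum_{k\ge2}\gamma^{rk/150}\Lambda^{20k}\Bigr)\le\gamma^{r/375-o(n)}.
\]
Since $r\ge n/20$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{sparse} for Wigner systems]
Lemmas \ref{slice}, \ref{unstructured} and \ref{structured} prove Proposition \ref{torus} for Wigner systems. Lemma \ref{small} and Remark \ref{sharp} were established for both kinds of system. Also, the restrictions to $\C^S$ of the $\partial_af$, $a\in S$, form the Wigner system of $f|_{\C^S}$. These are the only properties of the system used in the two deductions at the end of Section 3, which therefore apply without change.
\end{proof}

\end{document}
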